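# When Does Spectral Clustering Fail on Unbounded Domains? Spurious Eigenvalues from Critical Percolation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the normalized Laplacian on the largest component of a random geometric graph whose vertices are sampled from a density $q$ on $\mathbb R^d$. In every sufficiently large fixed dimension, we show that spectral clustering is inconsistent for every Gaussian mixture and every radius $r_n=n^{-a}$ with $0<a<1/d$. The rescaled spectrum fills the whole half-line, although the continuum operator has discrete spectrum, and spectral bisection splits off only $o(n)$ points. The cause is a family of chains of nearly critical percolation clusters, which hang from the largest component along the surface where the intensity of the sample crosses its critical value. For general light tails in high dimension, we prove that some vanishing radius gives spectral convergence if and only if $-\log q(x)/(|x|\log|x|)\to\infty$.

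## 1 Introduction

Spectral clustering joins sample points at distance less than $r_n$, computes the first eigenvectors of the graph Laplacian, and partitions the sample according to their values. Its usual justification is that these eigenvectors converge to eigenfunctions of a differential operator. For a density bounded above and below on a bounded domain, this convergence holds under mild conditions on $r_n$ [GS, CG].

On $\mathbb R^d$ the sample is sparse in the tail. De Kergorlay [K] showed that the graph is then disconnected unless the tail is very light and the radius is very large. For a Gaussian, connectivity requires $r_n$ to be at least of order $\log\log n/\sqrt{\log n}$. He asked which densities and radii make spectral clustering consistent.

Disconnection does not settle this question, because it has an obvious remedy. The largest component contains all but $o(n)$ points, and the other components can be discarded. We therefore study the largest component.

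Our main result is that this remedy fails in high dimension. For Gaussian mixtures it fails as soon as $\log(1/r_n)\gg\sqrt{\log n}$. This includes the radii of order about $n^{-1/(d+4)}$ suggested by the theory on compact manifolds. We also prove consistency, in every dimension, under the radius condition of [K]. Together the two results determine exactly which tails are suitable for spectral clustering in high dimension.

## 2 Percolation and Geometric Learning Problems

Consistency for a fixed kernel was proved in [LBB], and for a vanishing radius in [GS]. Later work gives rates [CG] and stability under weak geometric assumptions [Di], still for bounded supports. Armstrong and Venkatraman [AV] showed that connectivity is unnecessary for a homogeneous Poisson process: the spectrum of the percolating cluster converges at supercritical intensities.

The closest result for unbounded support is due to Ding and Hu [DH]. For Gaussian samples and a range of polynomial radii, they approximate each continuum eigenvalue by a graph eigenvalue whose index is shifted by a random number, which they bound from above. Our theorem shows that in high dimension a large shift remains after all small components are removed. It also shows that spurious eigenvalues occur in every interval, so that discarding those near zero does not help.

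Dangling paths and trees are a known source of small eigenvalues in sparse graphs [KM, FR], and of errors in spectral clustering [ZR]. Such sets have logarithmic size. They produce eigenvalues of order $1/\operatorname{polylog} n$, whereas the informative eigenvalues here have the much smaller order $r_n^2$. We need traps of polynomial size.

We find them by viewing the tail as a gradient percolation model [SRG, N]. The following heuristic guides the proof. Measure lengths in units of $r_n$. The intensity crosses the critical value along a hypersurface, the *front*, where its logarithmic gradient has some size $g$. In high dimension, a large cluster at susceptibility $\chi$ has about $\chi^2$ vertices, resistance $\chi$ and diameter $\sqrt\chi$. A random walk crosses it in time $\chi^3$, as in [KN]. The cluster is insensitive to changes of intensity of order $1/\chi$, so it fits in the front when $g\sqrt\chi\approx1/\chi$, that is, when $\chi^3\approx g^{-2}$.

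For a Gaussian and a polynomial radius, $g^{-2}\approx r_n^{-2}/\log n$. A single cluster is therefore almost as slow as the whole bulk. A chain of $k$ clusters costs a factor $e^{-Ck}$ in probability and has relaxation time $k^2g^{-2}$. The front is large enough to contain chains with $k\approx\log n$, and these are slower than the bulk.

The proof uses the mean-field estimates of [HHLM, CD, DL] and the tree-graph inequality of [AN]. The comparison of nearby intensities by relative entropy follows an idea used in [DM, H]. The consistency proof follows the variational scheme of [GS], with a compactness argument of the type in [BBM].

| Notation | Meaning |
|---|---|
| $B(x,t)$ | open Euclidean ball |
| $U(A)$ | $\bigcup_{x\in A}B(x,1)$ |
| $\langle x\rangle$ | $1+\lvert x\rvert$ |
| $\deg_A$, $\operatorname{dist}_A$ | degree and graph distance in the graph $A$ |
| $c$, $C$ | positive constants independent of $n$, which may change from line to line |
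| $a\asymp b$ | $cb\le a\le Cb$ |
| w.h.p. | with probability tending to $1$ as $n\to\infty$ |

## 3 Setting

### 3.1 Random geometric graphs

Let $d\ge2$ and let $\mathcal P_n$ be a Poisson process on $\mathbb R^d$ with intensity $nq$. Join points at distance less than $r_n$, and let $G_n$ be the largest component. We call $(r_n)$ **admissible** if it is non-increasing, $r_n\to0$ and $nr_n^d/\log n\to\infty$.

On a finite connected graph, write
$$\langle f,h\rangle=\sum_x\deg(x)f(x)h(x),\qquad E(f,h)=\sum_{\text{edges }xy}(f(x)-f(y))(h(x)-h(y)),$$
and $E(f)=E(f,f)$. If $P$ is the transition matrix of simple random walk, the normalized Laplacian $I-P$ satisfies $\langle(I-P)f,h\rangle=E(f,h)$. On $G_n$ we set
$$\Delta_n=2(d+2)r_n^{-2}(I-P),$$
with eigenvalues $0=\mu_1^{(n)}<\mu_2^{(n)}\le\cdots$. Let $\pi_n$ be the probability measure on $G_n$ proportional to the degree. A **spectral bisection** is an optimal $2$-means partition, with weights $\pi_n$, of the values of an eigenvector for $\mu_2^{(n)}$.

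The continuum operator $\Delta_qf=-q^{-2}\operatorname{div}(q^2\nabla f)$ is defined on $L^2(q^2dx)$ by the form $\int|\nabla f|^2q^2$. When its spectrum is discrete, we denote its eigenvalues by $0=\mu_1<\mu_2\le\cdots$.

**Definition 3.1.** The density $q$ is **suitable** if $\Delta_q$ has discrete spectrum and, for some admissible $(r_n)$, $\mu_k^{(n)}\to\mu_k$ in probability for every $k$.

### 3.2 Probability measures on $\mathbb R^d$

A positive function $f$ belongs to $RV_\beta$ if $f(st)/f(t)\to s^\beta$ as $t\to\infty$, for all $s>0$. Let $\psi$ have a continuous derivative $\psi'\in RV_{\beta-1}$, where $\beta>0$. Then $t\psi'(t)\sim\beta\psi(t)$, and the inverse $\psi^\leftarrow$ belongs to $RV_{1/\beta}$ [BGT].

**Definition 3.2.** A continuous density $q=e^{-V}$ has a **light tail with profile $\psi$** if $V$ is $C^1$ outside a compact set and the following hold for some $\kappa\in(0,1/4]$.

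- **(T1)** For large $|x|$, $\ \kappa\psi'(|x|)\le \frac{x}{|x|}\cdot\nabla V(x)\le|\nabla V(x)|\le\kappa^{-1}\psi'(|x|)$.
- **(T2)** For all large $x$ in some nonempty open cone, with $\nu=-\nabla V(x)/|\nabla V(x)|$, we have $V\le V(x)$ on $B(x+\kappa|x|\nu,\kappa|x|)$ and $V\ge V(x)$ on $B(x-\kappa|x|\nu,\kappa|x|)$.

Condition (T1) gives $V(x)\asymp\psi(|x|)$ for large $|x|$. The radial densities $Ce^{-\psi(|x|)}$ of [K], with $\psi\in RV_\beta$ and $\psi'$ eventually monotone, satisfy the definition.

So does every finite mixture of nondegenerate Gaussians $\mathcal N(m_i,\Sigma_i)$, with $\psi(t)=t^2$. Indeed, $\nabla V$ is a convex combination of the vectors $\Sigma_i^{-1}(x-m_i)$, which gives (T1). In a narrow cone around a generic direction, one covariance matrix dominates, and components with other covariances have weight $O(e^{-c|x|^2})$. The Hessian of $V$ is bounded in that cone, and Taylor's formula gives (T2) in a smaller cone.

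### 3.3 The bulk of the graph

**Lemma 3.3.** Let $q$ have a light tail, let $(r_n)$ be admissible, and fix $Q=[-\rho,\rho]^d$. Then w.h.p. all sample points in $Q$ belong to $G_n$ and have degree $\asymp nr_n^d$, and every $f$ satisfies
$$\min_{a\in\mathbb R}\sum_{x\in\mathcal P_n\cap Q}\deg(x)(f(x)-a)^2\le C_\rho\, r_n^{-2}E(f).$$
Moreover, $\pi_n(Q^c)\to0$ in probability as $n\to\infty$ and then $\rho\to\infty$.

*Proof.* Divide $Q$ and a neighbourhood of it into equal cells with side between $r_n/(6\sqrt d)$ and $r_n/(3\sqrt d)$. By Chernoff's bound, w.h.p. each cell contains $\asymp nr_n^d$ points. Points in equal or adjacent cells are joined. Thus the points of $Q$ lie in one component, which contains more than half of the sample if $\rho$ is large. This also covers smaller $\rho$.

The squared deviations of $f$ from its cell averages sum to at most $C(nr_n^d)^{-1}E(f)$. The squared differences of adjacent averages sum to at most $C(nr_n^d)^{-2}E(f)$. The Poincaré inequality for the grid of cells now gives the displayed bound.

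Finally, $G_n$ has total degree at least $cn^2r_n^d$ w.h.p., and the expected total degree outside $Q$ is at most $Cn^2r_n^d\int_{Q^c}q$. ∎

## 4 Outline of the Results

Throughout, $q$ has a light tail with profile $\psi$, and $(r_n)$ is admissible. Put
$$R_n=\psi^\leftarrow\big(\log(nr_n^d)\big),\qquad\theta_n=\frac{\psi'(R_n)}{\log(R_n/r_n)}.$$
We fix an absolute constant $d_0\ge500$ such that the percolation estimates of Theorem 6.1 hold for all $d\ge d_0$. It does not depend on $q$.

**Theorem 4.1 (Spurious spectrum).** Let $d\ge d_0$. For every $\eta\in(0,1)$ there is a constant $C_\eta$, depending only on $q$ and $\eta$, with the following property. If
$$C_\eta\theta_n^2\le t_n\le C_\eta^{-1}\min\{\psi'(R_n)^2,\,r_n^{-2}\},\tag{4.1}$$
then w.h.p. $\Delta_n$ has at least $R_n/r_n$ eigenvalues in $[(1-\eta)t_n,(1+\eta)t_n]$.

Moreover, for every admissible $(r_n)$, w.h.p. $\Delta_n$ has at least $R_n/r_n$ eigenvalues in $[0,C\theta_n^2]$, where $C$ depends only on $q$.

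**Theorem 4.2 (Failure of spectral clustering).** Let $d\ge d_0$ and $\theta_n\to0$. The following limits hold in probability.

1. For every $k$, $\mu_k^{(n)}\to0$.
2. If $k\ge2$ and $u$ is an eigenvector for $\mu_k^{(n)}$ with $\int u^2d\pi_n=1$, then $\int|u|\,d\pi_n\to0$.
3. The fraction of the sample in the smaller part of any spectral bisection tends to $0$.

For a Gaussian mixture, $\psi'(R_n)=2R_n\to\infty$ and $R_n\le\sqrt{\log n}$. We obtain the following.

**Corollary 4.3 (Gaussian mixtures).** Let $q$ be a finite mixture of nondegenerate Gaussians in dimension $d\ge d_0$, and suppose that $\log(1/r_n)/\sqrt{\log n}\to\infty$. Then every fixed nonempty open interval in $(0,\infty)$ contains at least $1/r_n$ eigenvalues of $\Delta_n$ w.h.p., and the conclusions of Theorem 4.2 hold. If $r_n=n^{-a}$ with $0<a<1/d$, then $\mu_2^{(n)}\le C/\log n$ w.h.p.

In the other direction, we have a result in every dimension. For $\beta>1$ its radius condition is equivalent to the condition $r_n\psi'(\psi^\leftarrow(\log n))\gg\log\log n$ of [K].

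**Theorem 4.4 (Consistent regime).** Let $d\ge2$ and $\psi'(t)\to\infty$. Then $\Delta_q$ has discrete spectrum. If also
$$r_n\psi'(R_n)/\log R_n\to\infty,$$
then $\mu_k^{(n)}\to\mu_k$ in probability for every $k$. If $u_k$ is a corresponding unit eigenvector in $L^2(\pi_n)$, then for every $\rho$
$$\inf_\phi\int_{B(0,\rho)}(u_k-\phi)^2d\pi_n\to0\quad\text{in probability},$$
where $\phi$ ranges over the eigenfunctions for $\mu_k$ with $\int\phi^2q^2=\int q^2$.

**Theorem 4.5 (Suitable densities).** Let $d\ge d_0$. A density $q$ with a light tail is suitable if and only if
$$\lim_{|x|\to\infty}\frac{-\log q(x)}{|x|\log|x|}=\infty.$$

The remaining densities considered in [K] are radial and regularly varying. They are never suitable: smooth bumps on dyadic annuli have Rayleigh quotients tending to zero, so the spectrum of $\Delta_q$ is not discrete.

## 5 Traps and Spurious Eigenvalues

In Sections 5 and 6, a subset of $\mathbb R^d$ is regarded as a graph by joining points at distance less than $1$. For $\mu>0$ write $\|h\|_\mu^2=E(h)+\mu\langle h,h\rangle$.

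Our strategy is to find many subgraphs that carry an approximate eigenvector, wherever they are attached to the rest of the graph.

**Definition 5.1.** A finite connected set $\mathcal C$ with at least two points is a **$(\mu,\eta)$-trap** if, for every ball of radius $10$, there is a nonzero $f:\mathcal C\to\mathbb R$ vanishing on that ball such that
$$|E(f,h)-\mu\langle f,h\rangle|\le\eta\|f\|_\mu\|h\|_\mu\qquad\text{for all }h:\mathcal C\to\mathbb R.\tag{5.1}$$

**Lemma 5.2.** Suppose that a finite connected set contains $J$ disjoint $(\mu,\eta)$-traps. Suppose that in each trap, the vertices with a neighbour outside the trap lie in a ball of radius $10$. Then $I-P$ has at least $J$ eigenvalues $t$ with $|t-\mu|\le\eta(t+\mu)$.

*Proof.* In each trap choose $f_j$ vanishing on that ball, and extend it by zero. Then $E(f_j,h)$ and $\langle f_j,h\rangle$ have the same values in the trap as in the whole graph. By Cauchy–Schwarz, (5.1) holds in the whole graph for every $f$ in the span of the $f_j$.

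If there were fewer than $J$ such eigenvalues, some nonzero $f$ in this span would be orthogonal to their eigenvectors. Expand $f$ in eigenvectors, and obtain $h$ by changing the signs of the terms with eigenvalue below $\mu$. This pair violates (5.1). ∎

A **block** is a finite connected set $S$ with two distinct marked points. Its mass is $m(S)=\sum_v\deg_S(v)$, and $\varrho(S)$ is the effective resistance between its marks.

**Definition 5.3.** Let $\varepsilon\in(0,1)$ and $K\ge1$. A **chain** with parameters $(k,m,\varrho,\varepsilon,K)$ is a union of blocks $S_1,\dots,S_k$, where $S_i$ has marks $x_{i-1}$ and $x_i$, such that the following hold.

- **(C1)** We have $m\le m(S_i)\le(1+\varepsilon)m$, $\ \varrho\le\varrho(S_i)\le(1+\varepsilon)\varrho$, and $\sum_v\deg_{S_i}(v)\operatorname{dist}_{S_i}(x_{i-1},v)\le Km\varrho$.
- **(C2)** We have $S_i\cap S_{i+1}=\{x_i\}$, and other pairs of blocks are disjoint. Blocks with $|i-j|\ge50$ are at Euclidean distance at least $20$.
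- **(C3)** Call an edge of the union *extra* if it lies in no block. Every extra edge joins consecutive blocks. For each $i$, the extra edges $uv$ from $S_i$ to $S_{i+1}$ satisfy
$$\sum_{uv}\big(\operatorname{dist}_{S_i}(u,x_i)+\operatorname{dist}_{S_{i+1}}(x_i,v)\big)^2\le\varepsilon^2\varrho.$$

**Lemma 5.4.** There is an absolute constant $C_0$ with the following property. Given a chain and $\mu>0$, put
$$\alpha=\sqrt{\mu m\varrho},\qquad\delta=\varepsilon+\sqrt K\alpha+\frac1{k\alpha}.$$
If $\delta\le1/C_0$, then the chain is a $(\mu,C_0\delta)$-trap.

*Proof.* The hypothesis gives $k\ge C_0^2$. By (C2), any ball of radius $10$ misses a run of $\ell\ge k/3$ consecutive blocks, which we relabel $S_1,\dots,S_\ell$. Let $F_i=\sin^2(\pi i/\ell)\sin(\alpha i)$ for $0\le i\le\ell$, and $F_i=0$ otherwise. Then
$$|F_i-F_{i-1}|\le C\alpha,\qquad|2F_i-F_{i-1}-F_{i+1}-\alpha^2F_i|\le C\delta\alpha^2,\qquad\sum_iF_i^2\ge c\ell.\tag{5.2}$$

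Set $f(x_i)=F_i$ and extend $f$ harmonically within each block. Thus $|f|\le1$, $f$ vanishes outside the run, and $|f-F_{i-1}|\le C\alpha$ on $S_i$. The current through an edge is at most the total current, so $f$ changes by at most $C\alpha/\varrho$ along each edge of a block. With
$$\sigma=\sqrt{\mu m\ell}=\alpha\sqrt{\ell/\varrho},$$
we have $\|f\|_\mu\ge c\sigma$.

Let $\|h\|_\mu=1$ and $H_i=h(x_i)$. Write $E_i(h)$ for the energy of $h$ in $S_i$. We have $(H_i-H_{i-1})^2\le2\varrho E_i(h)$, and $(h(v)-H_{i-1})^2\le\operatorname{dist}_{S_i}(x_{i-1},v)E_i(h)$ for $v\in S_i$. By (C1),
$$\sum_{i=1}^\ell(H_i-H_{i-1})^2\le2\varrho,\qquad\mu\sum_{i=1}^\ell\sum_{v\in S_i}\deg_{S_i}(v)(h(v)-H_{i-1})^2\le\delta^2,\qquad\mu m\sum_{i=0}^\ell H_i^2\le C,\tag{5.3}$$
where the last bound follows from the first two.

By (C3), the energy of $f$ on the extra edges is at most $C\varepsilon^2\sigma^2$. There are at most $\varepsilon^2\varrho\le\varepsilon^2m$ extra edges at each junction. By Cauchy–Schwarz, extra edges therefore contribute $O(\varepsilon\sigma)$ to both $E(f,h)$ and $\mu\langle f,h\rangle$.

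By harmonicity, $S_i$ contributes exactly $(F_i-F_{i-1})(H_i-H_{i-1})/\varrho(S_i)$ to $E(f,h)$. Replacing each $\varrho(S_i)$ by $\varrho$ changes the sum by $O(\varepsilon\sigma)$. In the contribution of $S_i$ to $\mu\langle f,h\rangle$, replace $h$ by $H_{i-1}$, then $f$ by $F_{i-1}$, then $m(S_i)$ by $m$. By (5.3), the total error is $O(\delta\sigma)$. Summation by parts gives
$$E(f,h)-\mu\langle f,h\rangle=\frac1\varrho\sum_{i=0}^\ell(2F_i-F_{i-1}-F_{i+1}-\alpha^2F_i)H_i+O(\delta\sigma).$$
This is $O(\delta\sigma)$ by (5.2) and (5.3). ∎

## 6 Nearly Critical Clusters

In this section $d\ge d_0$, and constants depend only on $d$ unless stated otherwise.

### 6.1 Mean-field estimates

Add the origin to a homogeneous Poisson process of intensity $\lambda$, and let $\mathcal K$ be its component. Let $\lambda_c$ be the critical intensity and $\tau_\lambda(x)=\mathbb P_\lambda(x\in U(\mathcal K))$ the two-point function. By the Mecke formula, $\mathcal K$ has mean measure
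$$T=\delta_0+\lambda\tau_\lambda(x)\,dx,$$
with total mass $\chi=\mathbb E_\lambda|\mathcal K|$. We use the following known results.

**Theorem 6.1.** In all sufficiently large dimensions, uniformly in $\lambda\in[\lambda_c/2,\lambda_c)$:

1. $\chi\asymp(\lambda_c-\lambda)^{-1}$ [HHLM, Theorem 1.3].
2. $\mathbb P_{\lambda_c}(|\mathcal K|\ge j)\le Cj^{-1/2}$ [CD, Theorem 1.12].
3. $\tau_{\lambda_c}(x)\le C\langle x\rangle^{2-d}$ [DL, Theorem 1.3].
4. $\lambda\tau_\lambda=J_\lambda+J_\lambda*\lambda\tau_\lambda$ for a function with $\int(1+|x|^2)|J_\lambda(x)|\,dx\le C$ [DL, (1.15) and Lemma 1.7].

Taking Fourier transforms in (4) gives
$$\hat T(0)-\hat T(\xi)=\hat T(0)\hat T(\xi)\operatorname{Re}\big(\hat J_\lambda(0)-\hat J_\lambda(\xi)\big)\le C\chi^2|\xi|^2.$$
Letting $\xi\to0$ gives the first bound below. The second follows by convolving (3):
$$\int|x|^2\,T(dx)\le C\chi^2,\qquad T^{*j}\le\delta_0+C\langle x\rangle^{2j-d}dx\quad(j=1,2,3).\tag{6.1}$$

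We also use the tree-graph inequality [AN], which here follows from the Mecke formula and the BK inequality [HHLM, Theorem 2.1]. Fix a finite rooted tree. Consider the maps of its vertices into $\mathcal K$, with the root sent to $0$, for which the edges can be realized by paths that share only the endpoints prescribed by the tree. Paths of length zero are allowed. The expected sum, over these maps, of a nonnegative function of the edge increments is at most its integral against one copy of $T$ for each edge.

Define a rotation invariant probability measure $\mathbb Q$ on pairs $(A,y)$ by
$$\mathbb E_{\mathbb Q}F(A,y)=\chi^{-1}\,\mathbb E_\lambda\sum_{y\in\mathcal K}F(\mathcal K,y).$$
For $\varphi\ge0$,
$$\mathbb E_{\mathbb Q}\sum_{v\in A}\varphi(v)\le\int\varphi\,dT^{*2},\qquad\mathbb E_{\mathbb Q}\sum_{v\in A}\varphi(v)\big(1+\operatorname{dist}_A(0,v)\big)\le2\int\varphi\,dT^{*3}.\tag{6.2}$$
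To see this, take a geodesic from $0$ to $v$ and join $y$ to it by a shortest path. For the second bound, mark one more vertex of the geodesic. Exchanging the roles of $0$ and $y$ gives the same bounds with $\varphi(v-y)$ and $\operatorname{dist}_A(y,v)$.

In particular $\mathbb E_{\mathbb Q}|A|\le\chi^2$. On the event $|A|\le t\chi^2$, the law of $A$ under $\mathbb Q$ has density at most $t\chi$ with respect to the law of $\mathcal K$. By Markov's inequality, for $F\ge0$ and $a,t>0$,
$$\mathbb E_\lambda F(\mathcal K)\le a/\chi\quad\Longrightarrow\quad\mathbb Q\big(F(A)>t^2a\big)\le2/t.\tag{6.3}$$

### 6.2 Blocks of prescribed mass and resistance

We regard $(A,y)$ as a block with marks $0$ and $y$, and write $w=\sqrt\chi$.

**Lemma 6.2.** There is a constant $K$, and for each $\varepsilon\in(0,1)$ there is $p>0$, such that the following holds for all small $s>0$. There are $\lambda$ with $\lambda_c-\lambda\asymp s$, and numbers $m\asymp\chi^2$ and $\varrho\asymp\chi$, such that with $\mathbb Q$-probability at least $p$ the block $(A,y)$ satisfies (C1) and
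$$w/K\le|y|\le Kw,\qquad\operatorname{dist}_A(0,y)\le K\chi,\qquad A\subset B(0,K\chi).\tag{6.4}$$

*Proof.* We first find an event of probability at least $c$ on which many vertices separate the marks. Let $Z$ be the number of vertices, other than $0$ and $y$, whose removal separates $0$ from $y$. Integrating the Margulis–Russo formula over the intensity and over $x$ gives
$$\int\big(\tau_{\lambda_2}(x)-\tau_{\lambda_1}(x)\big)dx=\int_{\lambda_1}^{\lambda_2}\lambda^{-2}\chi\,\mathbb E_{\mathbb Q}Z\,d\lambda\qquad(\lambda_1<\lambda_2<\lambda_c).$$
The formula passes from bounded regions to $\mathbb R^d$ by dominated convergence, since the number of pivotal points is at most $|\mathcal K|$.

Take $\lambda_2=\lambda_c-s$ and $\lambda_1=\lambda_c-C_1s$, with $C_1$ a large constant. Since $\int\tau_\lambda=(\chi-1)/\lambda$, Theorem 6.1(1) shows that the left side is at least $c/s$. Hence some $\lambda\in[\lambda_1,\lambda_2]$ has $\mathbb E_{\mathbb Q}Z\ge c\chi$. Fix this $\lambda$. The tree-graph inequality gives $\mathbb E_{\mathbb Q}Z^2\le\mathbb E_{\mathbb Q}\operatorname{dist}_A(0,y)^2\le2\chi^2$. By the Paley–Zygmund inequality,
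$$\mathbb Q(Z\ge c\chi)\ge c.\tag{6.5}$$

Each of the following bounds fails with arbitrarily small $\mathbb Q$-probability when $K'$ is large and $s$ is small.

*(i) The degrees along a geodesic from $0$ to $y$ sum to at most $K'\chi$.* A vertex of a geodesic has at most two neighbours on it. Counting its other neighbours by the Mecke formula, the tree-graph inequality bounds the mean of this sum by $C\chi$.

*(ii) $m(A)\le K'\chi^2$ and $\sum_v\deg_A(v)\operatorname{dist}_A(0,v)\le K'\chi^3$.* The same counting, with a geodesic from $0$ to $v$, bounds the $\mathbb P_\lambda$-means by $C\chi$ and $C\chi^2$. Apply (6.3).

*(iii) $A\subset B(0,K'\chi)$.* By (6.1) and (6.3), $\chi^{-3}\sum_{v\in A}|v|^2$ is tight. A connected set containing $0$ and a point at distance $t\ge4$ has $\sum|v|^2\ge ct^3$.

*(iv) $|A|\ge\chi^2/K'$.* By Theorem 6.1(2), $\mathbb Q(|A|\le j)\le C\sqrt j/\chi$.

*(v) $w/K'\le|y|\le K'w$.* The law of $y$ is $T/\chi$. By (6.1), $\mathbb Q(|y|\le t)\le(1+Ct^2)/\chi$ and $\mathbb E_{\mathbb Q}|y|^2\le C\chi$.

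Thus (i)–(v) and $Z\ge c\chi$ hold together with probability at least $c$. For each separating vertex $u$, the edges from $u$ to the component of $y$ in $A\setminus\{u\}$ form a cutset, and these cutsets are disjoint. The Nash-Williams inequality and (i) give
$$c\chi\le\frac{Z^2}{\sum_u\deg_A(u)}\le\sum_u\frac1{\deg_A(u)}\le\varrho(A)\le\operatorname{dist}_A(0,y)\le K'\chi.$$
Also $m(A)\asymp\chi^2$ by (ii) and (iv). Divide the ranges of $m(A)$ and $\varrho(A)$ into intervals with endpoint ratio $1+\varepsilon$, and select the most likely of the $O(\varepsilon^{-2})$ pairs of intervals. ∎

### 6.3 Arms inside a ball

It is essential that the exponent in the next lemma does not depend on $d$.

**Lemma 6.3.** Let $t$ be large and $b\in\partial B(0,t)$. At intensity $\lambda_c$, with probability at least $ct^{-5}$ there is a path inside $B(0,t)$ from $B(b,2)$ to $B(0,t/2)$.

*Proof.* By (6.1), $T(B(0,2t))\le Ct^2$. We can therefore choose $\lambda<\lambda_c$ with $\chi\asymp t^2$ and $T(B(0,2t))\le\chi/2$. Let $I$ be the indicator of $\mathcal K\not\subset B(0,2t)$. Since $\mathbb E_\lambda|\mathcal K|^2\le\chi^3$, Hölder's inequality gives
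$$\chi/2\le\mathbb E_\lambda\big[I|\mathcal K|\big]\le\mathbb E_\lambda\big[I/|\mathcal K|\big]^{1/3}\chi^2.$$
So $\mathbb E_\lambda[I/|\mathcal K|]\ge ct^{-6}$. By the Mecke formula, the expected number of components meeting both $B(0,t/2)$ and $B(0,t)^c$ is at least $ct^{d-6}$.

Each such component contains a point of the shell $t-1\le|y|<t$ that is joined to $B(0,t/2)$ inside $B(0,t)$. The shell has volume $O(t^{d-1})$. Hence, for some $y$ in the shell, a point added at $y$ is so joined with probability at least $ct^{-5}$. By rotation invariance we may take $y\in[0,b]$. Delete $y$ from the path and increase the intensity to $\lambda_c$. ∎

## 7 Inconsistent Regime

Let $d\ge d_0$. Drop the index $n$, and put
$$N=R/r,\qquad L=\log N,\qquad g=r\psi'(R).$$
Note that $gN\asymp\psi(R)\to\infty$.

In Sections 7.1–7.3 we dilate space by $1/r$, so that the connection radius is $1$. We split the dilated sample into independent Poisson processes $\mathcal P'$ and $\mathcal P''$ with intensities
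$$\Lambda(x)=(1-N^{-2})\,nr^dq(rx)\qquad\text{and}\qquad N^{-2}\,nr^dq(rx).$$
The traps will be components of $\mathcal P'$, and a few points of $\mathcal P''$ will attach them to $G_n$.

### 7.1 The front

The equation $\Lambda(z)=\lambda_c$ implies $V(rz)=\psi(R)+O(1)$. It has a solution on every ray, and all solutions satisfy $|z|\asymp N$. Let $\mathcal F$ be the set of solutions in the cone of (T2).

By (T1), on each annulus $\delta N\le|x|\le N/\delta$ with $\delta$ fixed,
$$|\nabla\log\Lambda|\le Cg,\qquad\frac{x}{|x|}\cdot\nabla\log\Lambda\le-cg.\tag{7.1}$$
By (T2) there is $N'\asymp N$, with $N'\le|z|/4$ on $\mathcal F$, such that each $z\in\mathcal F$ has a unit vector $\nu$ for which
$$\Lambda\ge\lambda_c\ \text{ on }B(z+N'\nu,N'),\qquad\Lambda\le\lambda_c\ \text{ on }B(z-N'\nu,N').$$
If $u'\perp\nu$ and $|u'|\le N'$, the points $z+u'\pm(|u'|^2/N')\nu$ lie in the closures of these two balls. So $\Lambda=\lambda_c$ somewhere between them, and (7.1) gives
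$$\Big|\log\frac{\Lambda(z+u)}{\lambda_c}\Big|\le Cg\Big(|u\cdot\nu|+\frac{|u|^2}N\Big)\qquad(|u|\le N^{0.7}).\tag{7.2}$$

We also need a dense region
$$\Omega=\{x:V(rx)\le(1-c_0)\psi(R)\}.$$
For small $c_0>0$, it contains the $c_0N$-neighbourhood of the segment $[0,x]$ whenever $z\in\mathcal F$ and $x\in B(z+N'\nu,N'/2)$.

Indeed, moving $x$ radially outwards by $N'/2$ keeps it in $B(z+N'\nu,N')$, so (7.1) gives $V(rx)\le(1-c)\psi(R)$. By regular variation, $V(r\,\cdot)\le\psi(R)/2$ on $B(0,2\delta N)$ for a small fixed $\delta$. On the part of the segment outside $B(0,\delta N)$, radial monotonicity gives $V(r\,\cdot)\le V(rx)$. The gradient bound in (7.1) extends this to a neighbourhood of the segment.

We have $\inf_\Omega\Lambda\to\infty$. By (7.1), $\Omega$ is disjoint from all the balls $B(z,N^{0.7})$, $z\in\mathcal F$, for large $n$.

### 7.2 Traps at the front

For $z\in\mathcal F$ put $a=z-2\nu$. At most one component of $\mathcal P'$ meets $B(a,1/2)$. Call it $\mathcal C_z$ when it exists.

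**Proposition 7.1.** For each $\eta\in(0,1/2]$ there is $D=D(q,\eta)$ such that the following holds for large $n$. Suppose that
$$Dg^2/L^2\le\mu\le\min\{g^2,1\}/D.\tag{7.3}$$
Then for each $z\in\mathcal F$, with probability at least $N^{-4}$,
$$\mathcal C_z\text{ is a }(\mu,\eta)\text{-trap},\qquad U(\mathcal C_z)\subset B(z,N^{0.7}),\qquad\int_{U(\mathcal C_z)}\Lambda\le N^{3/2}.\tag{7.4}$$

*Proof.* Fix $\varepsilon=\eta/(2C_0)$ and a unit vector $e\perp\nu$. Steps 1–3 treat the case $g\le g_0$, where $g_0=g_0(q,\eta)$ is a small constant. Step 4 treats $g>g_0$. The constant $D$ is chosen last.

**Step 1: a chain of independent blocks.** Apply Lemma 6.2 with $s=g^{2/3}$. Then
$$m\varrho\asymp\chi^3\asymp g^{-2},\qquad gw\asymp1/\chi,\qquad\chi\le CN^{2/3}.$$
Let $2\le k\le L$ and $x_0\in B(a,1/2)$. Sample $(A_i,y_i)$ independently from $\mathbb Q$, and set
$$S_i=x_{i-1}+A_i,\qquad x_i=x_{i-1}+y_i.$$
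Let $\varphi_i(u)=\log(\Lambda(x_{i-1}+u)/\lambda)$ for $|u|\le K\chi+1$, and $\varphi_i(u)=0$ otherwise. Define
$$\mathcal L_i(A)=\exp\Big(\sum_{v\in A\setminus\{0\}}\varphi_i(v)-\lambda\int_{U(A)}(e^{\varphi_i}-1)\Big).$$
This is the likelihood ratio, at a finite set $A$, of the laws of the component of the origin under the intensities $\lambda e^{\varphi_i}$ and $\lambda$.

Call block $i$ *successful* if the following hold. Conditions involving nonexistent blocks are void.

- **(a)** $(A_i,y_i)$ satisfies (C1) and (6.4). Also $y_i\cdot e\ge|y_i|/2$ and $(y_i\cdot\nu)\big((x_{i-1}-x_0)\cdot\nu\big)\le0$.
- **(b)** $\sum_{v\in S_i}\langle v-x_i\rangle^{5-d}\le K_1$.
- **(c)** $S_i$ is at distance at least $1$ from $S_{i-1}\setminus B(x_{i-1},M-1)$.
- **(d)** $\sum_{v\in S_i\cap B(x,2M)}(1+\operatorname{dist}_{S_i}(x,v))\le K_2$ for $x=x_{i-1}$ and for $x=x_i$.
- **(e)** $x_i$ is at distance at least $\sqrt w$ from $S_1\cup\dots\cup S_{i-1}$, and $S_i$ is at distance at least $3M$ from $S_1\cup\dots\cup S_{i-2}$.
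- **(f)** $\mathcal L_i(A_i)\ge e^{-K_3}$.

Condition on the first $i-1$ blocks, and suppose that they are successful. By Lemma 6.2 and rotation invariance, (a) has probability at least $6p_1$, for a constant $p_1>0$. We choose $K_1$, $M\ge10$, $K_2$, $K_3$ and $g_0$, in that order, so that for each of (b)–(f) the probability that (a) holds and that condition fails is at most $p_1$.

For (b), the sum has mean at most $1+C\int\langle u\rangle^{9-2d}du<\infty$, by (6.1) and (6.2).

For (c), the same bounds and condition (b) for block $i-1$ show that the failure probability is at most
$$C\sum_{v\in S_{i-1}\setminus B(x_{i-1},M-1)}\langle v-x_{i-1}\rangle^{4-d}\le CK_1/M.$$

For (d), each sum has mean at most $2T^{*3}(B(0,2M))\le CM^6$.

For (e), note that each earlier step advanced by at least $w/(2K)$ in direction $e$. So only $O(w)$ earlier blocks meet $B(x_{i-1},2K\chi)$, and they contain $O(w^5)$ points. When (a) holds, no other earlier point matters. On $\{|y|\ge w/K\}$ the density of $y_i$ is at most $Cw^{2-d}/\chi=Cw^{-d}$. Thus the first part of (e) fails with probability at most $Cw^{5-d/2}$. The point $x_{i-1}$ is at distance at least $\sqrt w$ from $S_1\cup\dots\cup S_{i-2}$. By (6.2), the second part therefore fails with probability at most $C_Mw^{5+(4-d)/2}$. Both bounds are small when $g_0$ is small.

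For (f), condition (a) for the earlier blocks gives $|(x_{i-1}-x_0)\cdot\nu|\le Kw$ and $|x_{i-1}-x_0|\le KLw$. Since $L^2w\le N$ for large $n$, (7.2) and (7.1) yield
$$|\varphi_i(u)|\le C\chi^{-1}(1+|u|/w).$$
In particular $|\varphi_i|\le C/w\le1$. By the Mecke formula and (6.1),
$$-\mathbb E_\lambda\log\mathcal L_i(\mathcal K)=\lambda\int\tau_\lambda\,(e^{\varphi_i}-1-\varphi_i)\le\int\varphi_i^2\,dT\le C/\chi.$$
Also $\mathbb E_\lambda\mathcal L_i(\mathcal K)\le1$. So the nonnegative function $\mathcal L_i-1-\log\mathcal L_i$ has $\mathbb P_\lambda$-mean at most $C/\chi$, and (6.3) provides $K_3$.

It follows that all $k$ blocks are successful with probability at least $p_1^k$. In that case their union $\mathcal C$ is almost surely a chain with parameters $(k,m,\varrho,\varepsilon,K)$. Indeed, (a) gives (C1). Condition (e) gives (C2), since almost surely consecutive blocks share only their common mark. By (c) and (e), every edge from $S_i$ to a later block ends in $S_{i+1}$ and has both ends in $B(x_i,M)$. By (d), the sum in (C3) is then at most $4K_2^4$, which is less than $\varepsilon^2\varrho$ when $g_0$ is small.

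We have $|\mathcal C|\le CL\chi^2\le CLN^{4/3}$, and $\Lambda\le C$ on $U(\mathcal C)$. Also $U(\mathcal C)\subset B(z,C\chi+CLw)$. So $\mathcal C$ has the last two properties in (7.4).

**Step 2: passing to the Poisson process.** Call a sequence $(x_0,\dots,x_k;S_1,\dots,S_k)$ a *decomposition* of $\mathcal C=\bigcup S_i$ if $x_0\in B(a,1/2)$, all blocks are successful, and (C2) holds.

Write $d\mathcal C$ for the measure on finite sets that equals Lebesgue measure divided by $j!$ on sets of $j$ points. By the Mecke formula, on connected finite sets meeting $B(a,1/2)$, the law of $\mathcal C_z$ has density
$$\prod_{v\in\mathcal C}\Lambda(v)\,\exp\Big(-\int_{U(\mathcal C)}\Lambda\Big)$$
with respect to $d\mathcal C$. For any decomposition, $\int_{U(\mathcal C)}\Lambda\le\sum_i\int_{U(S_i)}\Lambda$. Hence this density is at least
$$\Lambda(x_0)\prod_{i=1}^k\lambda^{|A_i|-1}e^{-\lambda\operatorname{vol}U(A_i)}\,\mathcal L_i(A_i).$$

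Integrating over $\mathcal C$ and summing over its decompositions is the same as integrating separately over $x_0,\dots,x_k$ and over the unmarked points of each block. The change of variables to $x_0$ and the pairs $(A_i,y_i)$ has Jacobian $1$. The weight $\lambda^{|A|-1}e^{-\lambda\operatorname{vol}U(A)}$ on pairs $(A,y)$ defines the measure $\chi\mathbb Q$. Since $\Lambda\ge c$ on $B(a,1/2)$, Step 1 and (f) give
$$\mathbb E\big[\text{number of decompositions of }\mathcal C_z\big]\ge c\,(p_1e^{-K_3}\chi)^k.\tag{7.5}$$

**Step 3: counting decompositions.** Fix a set $\mathcal C$ that has a decomposition. There are at most $|\mathcal C|^2\le N^3$ choices for $(x_0,x_k)$. For each, fix a geodesic $\gamma$ in $\mathcal C$ between these points. If they are the ends of a decomposition, its length is at most $kK\chi$ by (6.4).

For $0<i<k$, let $j_i$ be the last time at which $\gamma$ lies in $S_1\cup\dots\cup S_i$. The next edge enters a later block, so $\gamma(j_i)\in B(x_i,M)$. The sequence $(j_i)$ is non-decreasing, so it has at most $\binom{\lfloor kK\chi\rfloor+k}{k}\le(C\chi)^k$ possible values.

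By (d) and (e), the ball $B(x_i,2M)$ contains at most $2K_2$ points of $\mathcal C$, all in $S_i\cup S_{i+1}$. Given $j_i$, there are therefore at most $2K_2$ choices for $x_i\in B(\gamma(j_i),M)$. There are then at most $2^{2K_2}$ ways to divide the other points of $B(x_i,M)$ between $S_i$ and $S_{i+1}$.

These choices determine the decomposition. A vertex outside the balls $B(x_i,M)$, $0<i<k$, belongs to one block, and that block contains all its neighbours. Follow a path from this vertex until it first enters one of the balls. The entry point is not the centre, and its block has been specified.

So $\mathcal C$ has at most $N^3(C\chi)^k$ decompositions. The factors $\chi^k$ cancel in (7.5), and $\mathcal C_z$ has a decomposition with probability at least $N^{-3}e^{-Ck}$. Take $k=\lfloor c_1L\rfloor$, with $c_1$ so small that this is at least $N^{-4}$.

By (7.3), the number $\alpha=\sqrt{\mu m\varrho}$ satisfies $\alpha^2\le C/D$ and $(k\alpha)^2\ge cD$. For $D$ large, Lemma 5.4 shows that the chain is a $(\mu,\eta)$-trap.

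**Step 4: the case $g>g_0$.** Here a straight path suffices. Note that (7.3) forces $g\le L/D$. Let $k=\lfloor c_2L/g\rfloor$, which is large when $D$ is large.

Require that $\mathcal P'$ has exactly one point in each ball $B(a+\frac34je,\frac1{20})$, $0\le j\le k$, and no other point within distance $3/2$ of the segment joining their centres. This tube lies in $B(z-N'\nu,N')$. Together with (7.2), this gives $\lambda_ce^{-Cg}\le\Lambda\le\lambda_c$ on it. The event therefore has probability at least $(ce^{-Cg})^{k+1}$, which exceeds $N^{-1}$ for a small constant $c_2=c_2(q,g_0)$.

On this event $\mathcal C_z$ is a path. It is a chain of single edges with $m=2$, $\varrho=1$ and no extra edges, and it has the last two properties in (7.4). Again $\alpha^2\le2/D$ and $(k\alpha)^2\ge cD$, so Lemma 5.4 applies. ∎

### 7.3 Attaching the traps

*Proof of Theorem 4.1.* Let $\eta\le1/2$ and let $\mu$ satisfy (7.3). We show that w.h.p. $G_n$ contains at least $N$ traps to which Lemma 5.2 applies.

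**Traps.** The cone contains $cN^{(d-1)/10}$ directions at mutual angles at least $CN^{-0.1}$. Since $d\ge500$, we can choose $\lceil N^{40}\rceil$ points $z_j\in\mathcal F$ at mutual distances at least $N^{0.9}$. Write $W_j=B(z_j,N^{0.7})$ and $\mathcal C_j=\mathcal C_{z_j}$.

Call $j$ *good* if (7.4) holds at $z_j$. This event depends only on $\mathcal P'\cap W_j$, so these events are independent. By Proposition 7.1, w.h.p. at least $N^{35}$ indices are good.

Condition on the set of good indices and on their traps. Let $W$ be the union of the sets $U(\mathcal C_j)$ for good $j$ and the balls $W_j$ for the other $j$. Outside $W$, the process $\mathcal P'$ is still Poisson with intensity $\Lambda$. We can therefore couple it with independent Poisson processes $\xi$ and $\xi'$ such that:

- $\xi$ has intensity $\lambda_c$ on $\mathbb R^d$, and its points in $\{\Lambda\ge\lambda_c\}\setminus W$ belong to $\mathcal P'$;
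- $\xi'$ has intensity $\inf_\Omega\Lambda-\lambda_c$ on $\Omega$, and $\xi'\subset\mathcal P'$.

**Arms.** For good $j$, let $o_j=z_j+N'\nu_j$, and let $v_j$ be the point of $\mathcal C_j$ closest to $o_j$. Let $O_j$ be the ball with centre $o_j$ and radius $\min\{N',|v_j-o_j|-1\}\asymp N$. It is disjoint from $U(\mathcal C_j)$, and $\Lambda\ge\lambda_c$ on it. Since $\mathcal C_j$ meets $B(z_j-2\nu_j,1/2)$, the point $b_j\in\partial O_j$ closest to $v_j$ satisfies $|b_j-v_j|\le5/2$.

An *arm* for $j$ is a path of $\xi$ inside $O_j$ from $B(b_j,2)$ to $B(o_j,N'/2)$. Let $\mathcal A_j$ be the event that one exists. Lemma 6.3 gives $\mathbb P(\mathcal A_j)\ge cN^{-5}$.

Two arms are either disjoint or connect $B(b_i,2)$ to $B(b_j,2)$. By the BK inequality and Theorem 6.1(3),
$$\mathbb P(\mathcal A_i\cap\mathcal A_j)\le\mathbb P(\mathcal A_i)\mathbb P(\mathcal A_j)+CN^{-0.9(d-2)}\qquad(i\ne j).$$
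Chebyshev's inequality shows that w.h.p. at least $N^{29}$ good indices have an arm. Choose one arm for each, as a function of $\xi$.

The probability that $\xi$ connects some $B(b_j,2)$ to some $W_i$ with $i\ne j$ is at most
$$CN^{80}N^{0.7d}N^{-0.9(d-2)}=o(1).$$
So w.h.p. all the arms avoid $W$, and hence belong to $\mathcal P'$.

**Connection to the bulk.** Tile space by cubes of side $1/(3\sqrt d)$. The cubes inside $\Omega$ contain a point of $\xi'$ independently, with probability tending to $1$. By the Peierls argument, two given sites of a cubic box in $\mathbb Z^d$ are joined within that box with probability tending to $1$ as the site parameter tends to $1$, uniformly in the box and the sites.

By Section 7.1, a bounded number of overlapping boxes inside $\Omega$ lead from the end of any arm to the origin. So each arm is joined through $\xi'$ to a sample point in $B(0,1)$ with probability $1-o(1)$, uniformly in $j$. By Markov's inequality and Lemma 3.3, w.h.p. at least half of the arms belong to $G_n$.

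**Links.** The starting point of arm $j$ is at distance between $1$ and $9/2$ from $v_j$. Divide the segment between them into six equal parts, and place balls of radius $1/20$ at the five division points. Say that $j$ is *linked* if $\mathcal P''$ has a point in each of these balls and no point in $U(\mathcal C_j)\setminus B(v_j,5)$.

The five balls are within distance $5$ of $O_j$. On them $\Lambda\ge\lambda_ce^{-Cg}\ge c/N$, because $g\le L/D$ and we may increase $D$. So $\mathcal P''$ has intensity at least $cN^{-3}$ there. By (7.4), its expected number of points in $U(\mathcal C_j)$ is $o(1)$. Thus each index is linked with probability at least $cN^{-15}$, independently of the other indices and of $\xi'$.

Consequently, w.h.p. at least $N$ of the indices whose arms are joined to the bulk are linked. For each of them $\mathcal C_j\subset G_n$. Since $\mathcal C_j$ is a component of $\mathcal P'$, all its outside neighbours belong to $\mathcal P''\cap B(v_j,5)$. Lemma 5.2 gives at least $N$ eigenvalues of $I-P$ in $[(1-4\eta)\mu,(1+4\eta)\mu]$.

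**Conclusion.** Take $\mu=t_nr^2/(2(d+2))$ and replace $\eta$ by $\eta/4$. Since $r\theta_n=g/L$, condition (4.1) with $C_\eta$ large implies (7.3). This proves the first assertion. The proof applies equally along any subsequence on which (4.1) holds.

For the second assertion, take $t_n=C_{1/2}\theta_n^2$. Since $L\to\infty$, condition (4.1) can fail for large $n$ only if $r^{-2}<C_{1/2}^2\theta_n^2$. In that case every eigenvalue of $\Delta_n$ is at most $4(d+2)r^{-2}\le C\theta_n^2$, and w.h.p. there are at least $n/2\ge N$ eigenvalues. ∎

### 7.4 Eigenvectors and partitions

*Proof of Theorem 4.2.* Part 1 follows from Theorem 4.1. All norms below are taken with respect to $\pi_n$, and all limits are in probability.

Let $u$ be an eigenvector for $\mu_k^{(n)}$ with $k\ge2$, normalized so that $\|u\|_{3/2}=1$. Put $f=\operatorname{sgn}(u)|u|^{3/4}$, so that $\|f\|_2=1$. Cauchy–Schwarz on each edge gives the Stroock–Varopoulos inequality
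$$E(f)\le\tfrac98E\big(u,\operatorname{sgn}(u)|u|^{1/2}\big)\le Cr^2\mu_k^{(n)}\langle f,f\rangle.$$
By Lemma 3.3 and part 1, there are bounded numbers $a_n$ such that $f-a_n\to0$ in $\pi_n$-measure. Hence $u-b_n\to0$ in $\pi_n$-measure for some bounded $b_n$. The $L^{3/2}$ bound upgrades this to $\|u-b_n\|_1\to0$. Since $\int u\,d\pi_n=0$, we get $\|u\|_1\to0$. As $\|u\|_2\ge\|u\|_{3/2}=1$, part 2 follows.

For part 3, take $k=2$. An optimal $2$-means partition $(S,S^c)$ maximizes
$$\Gamma(S)=\frac{\big(\int_Su\,d\pi_n\big)^2}{\pi_n(S)\pi_n(S^c)}.$$
Let $\Gamma^*$ be the maximum. Testing with $\{u>t\}$ and $\{u<-t\}$ gives $\pi_n(|u|>t)\le2\Gamma^*/t^2$ for all $t>0$. Integrating this bound and using $\|u\|_{3/2}=1$ gives $\Gamma^*\ge c$. An optimal partition therefore satisfies
$$\pi_n(S)\pi_n(S^c)\le C\|u\|_1^2\to0.$$
By Lemma 3.3, a set of $\pi_n$-measure $o(1)$ has $o(n)$ points in each fixed cube, and hence $o(n)$ points in total. ∎

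## 8 Consistent Regime

In this section $d\ge2$, and we return to the original scale. Under the hypotheses of Theorem 4.4, we have $r\ge1/\psi'(R)\ge R^{-C}$ and $R\le(\log n)^C$. In particular $\psi(R)\sim\log n$.

Traps are excluded by an inward drift at every sample point in the tail. Put $b(x)=\min\{1,r\psi'(|x|)\}$.

**Lemma 8.1.** Under the hypotheses of Theorem 4.4, there are $c,\rho_0>0$ such that w.h.p. every sample point $x$ with $|x|\ge\rho_0$ has a neighbour, and
$$\frac1{\deg(x)}\sum_{y\sim x}(y-x)\cdot\frac x{|x|}\le-c\,r\,b(x).\tag{8.1}$$

*Proof.* Write $e=x/|x|$ and $\gamma=\psi'(|x|)$. For $|x|$ large, $\gamma\ge1$, and (T1) gives $\partial_eV\ge c\gamma$ and $|\nabla V|\le C\gamma$ on $B(x,r)$. Let $Y$ have density proportional to $q$ on this ball, and put $t=(Y-x)\cdot e/r$.

For a small constant $a>0$, the map
$$y\mapsto x+(1-a^2)(y-x)-are$$
sends the part $\{|t|\le a/4\}$ of the ball into the part $\{t\le-a/2\}$. It changes $V$ by at most $C\gamma a^2r-c\gamma ar\le0$, and its Jacobian is $(1-a^2)^d$. Hence $\mathbb P(|t|>a/4)\ge c$. Pairing each point with its reflection in $\{t=0\}$ gives
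$$\mathbb Et\le-\mathbb E\big[|t|\tanh(cr\gamma|t|)\big]\le-c\,b(x).$$

The degree of a point added at $x$ is Poisson. Its mean is at least $cnr^dq(x)e^{cr\gamma}$, as one sees by integrating over a ball of radius $cr$ around $x-re/2$. Given the degree, the neighbours are independent copies of $Y$. Since $b(x)\ge r$, Hoeffding's inequality and the Mecke formula bound the expected number of violating points by
$$\int_{|x|\ge\rho_0}nq(x)\exp\big(-cr^{d+2}\,nq(x)\,e^{cr\psi'(|x|)}\big)\,dx.$$

Fix a small $\delta>0$ and split the integral into three parts.

- On $|x|\le\delta R$ we have $nq\ge\sqrt n$. This part is at most $n\exp(-cr^{d+2}\sqrt n)=o(1)$.
- On $|x|\ge R/\delta$ we have $q\le n^{-3}$. This part is at most $n^{-1/2}\int\sqrt q=o(1)$.
- In between, the inequality $se^{-\kappa's}\le1/\kappa'$ gives the bound $CR^dr^{-d-2}e^{-cr\psi'(R)}$. This is $o(1)$ because $r\ge R^{-C}$ and $r\psi'(R)/\log R\to\infty$. ∎

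*Proof of Theorem 4.4.* **Discrete spectrum.** Let $f\in C_c^\infty$ be supported outside a large ball. Expanding $\int|\nabla f-fx/|x||^2q^2\ge0$ and integrating by parts gives
$$\int|\nabla f|^2q^2\ge\int\Big(2\,\frac x{|x|}\cdot\nabla V-1-\frac{d-1}{|x|}\Big)f^2q^2.$$
The bracket tends to infinity. A cutoff and Rellich's theorem show that $\Delta_q$ has compact resolvent. Cutoff and mollification also show that $C_c^\infty$ is dense in the form domain. The eigenfunctions are continuous by elliptic regularity.

**No mass escapes to infinity.** Work on the events of Lemmas 3.3 and 8.1. We have
$$|y|-|x|\le(y-x)\cdot\frac x{|x|}+\frac{|y-x|^2}{2|x|}.$$
By (8.1), every sample point outside a fixed large ball therefore has a neighbour closer to the origin. So $G_n$ is the whole graph. The same inequalities show that $\varphi(x)=e^{|x|}$ satisfies $P\varphi\le(1-crb)\varphi$ outside a fixed large ball, for large $n$.

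Summing the inequality
$$(f(x)-f(y))^2\ge f(x)^2\Big(1-\frac{\varphi(y)}{\varphi(x)}\Big)+f(y)^2\Big(1-\frac{\varphi(x)}{\varphi(y)}\Big)$$
over the edges gives $E(f)\ge\langle f,(1-P\varphi/\varphi)f\rangle$. Apply this to $\zeta f$, where $\zeta$ is a $1$-Lipschitz cutoff equal to $0$ on $B(0,\rho)$ and $1$ outside $B(0,\rho+1)$. Put
$$Z_n=n^2r^d\operatorname{vol}B(0,1),\qquad\|f\|_n^2=\langle f,f\rangle/Z_n,\qquad\mathcal E_n(f)=2(d+2)r^{-2}E(f)/Z_n.$$
Since $E(\zeta f)\le2E(f)+2r^2\langle f,f\rangle$, we obtain for all large $\rho$ and all $f$
$$\|f\mathbf 1_{\{|x|>\rho+1\}}\|_n^2\le\frac{C\big(\mathcal E_n(f)+\|f\|_n^2\big)}{\min\{1/r,\ \inf_{t\ge\rho}\psi'(t)\}}.\tag{8.2}$$

**Local convergence.** Tile space by cells of side $r^2$. Since $r\ge(\log n)^{-C}$, w.h.p. every cell $Q$ meeting $B(0,\rho_n)$ contains $(1+o(1))n\int_Qq$ points, uniformly, provided $\rho_n\to\infty$ slowly enough. It suffices to prove convergence along an arbitrary sequence of samples in these events.

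For $f\in C_c^\infty$, Riemann sums give $\|f\|_n^2\to\int f^2q^2$ and $\mathcal E_n(f)\to\int|\nabla f|^2q^2$. By the min–max principle,
$$\limsup_n\mu_k^{(n)}\le\mu_k.\tag{8.3}$$

Now suppose that $\|f_n\|_n^2+\mathcal E_n(f_n)$ is bounded. Let $\bar f_n$ equal, on each cell, the mean of $f_n$ over the sample points in that cell. All points of a cell are adjacent to all other sample points within $r/2$ of its centre, and in a fixed ball there are $\asymp nr^d$ of these. Hence
$$\|(f_n-\bar f_n)\mathbf 1_{B(0,\rho)}\|_n^2\le C_\rho r^2.\tag{8.4}$$
Jensen's inequality on pairs of cells gives, for fixed $\rho$ and $\delta>0$,
$$\mathcal E_n(f_n)\ge(1-o(1))\frac{d+2}{\operatorname{vol}B(0,1)}\int_{B(0,\rho)}\int_{|z|<1-\delta}\Big(\frac{\bar f_n(x+rz)-\bar f_n(x)}r\Big)^2q(x)^2\,dz\,dx.\tag{8.5}$$

Write a shift $y$ of length at most $r/4$ as $rz+(y-rz)$, and average over $|z|<1/4$. Chaining such shifts, (8.5) gives
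$$\|\bar f_n(\cdot+y)-\bar f_n\|_{L^2(B(0,\rho))}\le C_\rho(|y|+r)\qquad(|y|\le1).$$
By the Kolmogorov–Riesz theorem, a subsequence of $\bar f_n$ converges in $L^2_{\mathrm{loc}}$ to some $f$. The difference quotients in (8.5) are locally bounded in $L^2$ and converge in distributions to $z\cdot\nabla f(x)$. Weak lower semicontinuity, followed by $\delta\to0$ and $\rho\to\infty$, gives
$$\int|\nabla f|^2q^2\le\liminf_n\mathcal E_n(f_n)$$
along this subsequence. By (8.2) and (8.4), norms and inner products of such sequences converge to those of their limits in $L^2(q^2dx)$.

Apply this to eigenvectors for $\mu_1^{(n)},\dots,\mu_k^{(n)}$ that are orthonormal for $\|\cdot\|_n$. Every subsequence has a further subsequence along which they have orthonormal limits $\phi_1,\dots,\phi_k$, with
$$\int|\nabla\phi_j|^2q^2\le\liminf_n\mu_j^{(n)}\le\mu_j.$$
By induction on $j$ and the variational principle, $\phi_j$ is an eigenfunction for $\mu_j$ and equality holds. With (8.3), this proves convergence of the eigenvalues. Convergence of the eigenvectors follows from (8.4), the continuity of $\phi_k$, and $\|1\|_n^2\to\int q^2$. ∎

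*Proof of Theorem 4.5.* Since $V(x)\asymp|x|\psi'(|x|)$, the stated condition is equivalent to $\psi'(t)/\log t\to\infty$.

Suppose that it holds. Put $\tilde R_n=\psi^\leftarrow(\log n)$ and, for large $n$,
$$r_n=\sup_{j\ge n}\big(\log\tilde R_j/\psi'(\tilde R_j)\big)^{1/2}.$$
This sequence decreases to $0$ and is at least $(\log n)^{-C}$. So it is admissible, $R_n\sim\tilde R_n$, and Theorem 4.4 applies.

Suppose instead that $\psi'(s_j)\le C\log s_j$ for some $s_j\to\infty$, and let $(r_n)$ be admissible. The sequence $\log(nr_n^d)$ tends to infinity and increases by at most $1/n$ at each step. So there are $n_j\to\infty$ with $R_{n_j}\sim s_j$. Along them, $\theta_{n_j}\le\psi'(R_{n_j})/\log R_{n_j}$ is bounded.

By Theorem 4.1 there is a constant $C'$ such that, for every fixed $k$, $\mu_k^{(n_j)}\le C'$ with probability tending to $1$. If $q$ were suitable, then $\mu_k\le C'$ for all $k$. This contradicts discreteness of the spectrum. ∎

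## 9 Conclusion

In high dimension, removing the small components does not make spectral clustering consistent on $\mathbb R^d$. The largest component contains chains of nearly critical clusters that produce eigenvalues of order $\big(\psi'(R_n)/\log(R_n/r_n)\big)^2$. For Gaussian mixtures these lie below all the informative eigenvalues at every admissible polynomial radius. Among general light tails, a consistent radius exists exactly when $-\log q(x)$ grows faster than $|x|\log|x|$.

Two questions remain open. For Gaussian mixtures we proved consistency when $r_n\gg\log\log n/\sqrt{\log n}$, and inconsistency when $\log(1/r_n)\gg\sqrt{\log n}$. We conjecture that the second scale is the true threshold in high dimension. A proof would need control of the slightly supercritical side of the front, of the kind recently obtained for lattice percolation by Gu, Hutchcroft and Li [GHL].

The second question concerns the dimension. Our $d_0$ is large and not explicit, and the results are asymptotic. We expect the same failure for every $d>6$. Below six dimensions the critical exponents change, and we do not know whether the largest component is consistent at polynomial radii.
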